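\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\Bl}{\mathcal{B}^{l^\uparrow}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\lbis}{l_{\mathrm{bis}}}
\newcommand{\lbeh}{l_{\mathrm{beh}}}
\newcommand{\lsyn}{l_{\mathrm{syn}}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{\bf Exact Bounds on the Memory Span of Asynchronous\\ $l$-Complete Approximations of Finite State Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how long it can be useful to increase $l$ in the strongest asynchronous $l$-complete approximation of a nondeterministic system with $n\geq3$ states. We show that the least $l$ which achieves a given goal, if there is one, is in the worst case exactly
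(i) $n(n-1)/2$ for the canonical relation between system and abstraction to be a bisimulation,
(ii) $2^{n+1}-2n-2$ for behavioral equivalence, and
(iii) $m\,s(n)$ for the existence of a supervisor, given a free input and a deterministic safety specification with $m$ states. Here $s(n)\sim2\cdot3^n$ is an explicit sum.
The extremal systems have signal spaces that grow with $n$. For fixed signal spaces, we prove the lower bounds $2^{n-O(\sqrt n)}$ in (ii) and $3^{n-O(\sqrt n)}$ in (iii).
\end{abstract}

\section{Introduction}

A supervisor for a complex plant is commonly designed for a simpler model whose behavior contains that of the plant. If the design fails, the model is refined and the design is repeated. For the $l$-complete approximations of Moor and Raisch \cite{MR99}, and for their asynchronous version \cite{SR14a}, the model remembers the last $l$ external symbols, and refining it means increasing $l$. One then needs to know when to stop.

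Schmuck and Raisch \cite{SR14} proved that this abstraction always simulates the plant. They also showed that the canonical relation, which links a state to its possible recent pasts, is a bisimulation if and only if the plant is $l$-complete and states with a common recent past have the same future. Related conditions for other realizations are given in \cite{STR15}. These results concern a given $l$ and do not say how large it must be. Work on synthesis has made the refinement selective \cite{MDR02,YMR18} or has replaced it by knowledge-based constructions \cite{MOS20}. To our knowledge, the largest $l$ at which synthesis can first succeed has not been determined, even for finite state plants.

Bounds on similar parameters are known in automata theory. For deterministic automata, the order of local testability \cite{KM91} and the synchronization delay of a local automaton \cite{BS98} are at most quadratic. In symbolic dynamics, $l$-completeness corresponds to being an $l$-step shift of finite type. Cai and Frongillo \cite{CF22} showed that recognizing such shifts from deterministic labeled graphs, with $l$ unspecified, is PSPACE-complete. Pumping arguments on sets of states bound $l$ by exponentials such as $4^n$ (cf.\ \cite{CF22}). We know of no earlier sharp bound for general labeled graphs.

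Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:thr} defines three thresholds for $l$ and treats the one for bisimilarity, which needs only a classical argument. Sections~\ref{sec:beh} and~\ref{sec:syn} treat behavioral equivalence and supervisor synthesis. Section~\ref{sec:main} considers fixed signal spaces and states the main theorem.

For finite state plants, we go beyond the cited work in three respects:
(i) the worst-case $l$ for behavioral equivalence is determined exactly,
(ii) the worst-case $l$ for safety synthesis is determined exactly and has a larger exponential base, and
(iii) both bases are shown to persist for fixed signal spaces.

\section{Preliminaries}\label{sec:prelim}

Let $P=(X,\Gamma,\delta,X_0)$ be a \emph{finite state machine} with $n=|X|$ states, a finite signal space $\Gamma$, a next state relation $\delta\subseteq X\times\Gamma\times X$ and initial states $X_0\neq\emptyset$. Throughout, every state is reachable from $X_0$ and has an outgoing transition. The empty string is $\lambda$, and $|h|$ is the length of $h\in\Gamma^*$. For $S\subseteq X$, the set $Sh$ consists of the end points of all paths that start in $S$ and are labeled by $h$.

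The \emph{future} of a state is the set of labels of the infinite paths starting in it. The \emph{behavior} $\B\subseteq\Gamma^{\mathbb N_0}$ is the union of the futures of the initial states. Its set of finite prefixes is $L=\{h\mid X_0h\neq\emptyset\}$. By \cite[Lemma~7]{SR14a}, the \emph{strongest asynchronous $l$-complete approximation} has the behavior
\begin{equation}\label{eq:Bl}
\Bl=\Big\{\gamma\in\Gamma^{\mathbb N_0}\ \Big|\ \gamma|_{[0,l]}\in\B|_{[0,l]}\ \wedge\ \forall k\in\mathbb N_0\,.\ \gamma|_{[k,k+l]}\in\bigcup_{k'\in\mathbb N_0}\B|_{[k',k'+l]}\Big\}.
\end{equation}
Let $L_l$ be its set of finite prefixes. The states which the approximation considers possible after $h$ form the set
\[
E_l(h):=\begin{cases}X_0h,&|h|\leq l,\\ Xv,&|h|>l\text{ and $v$ is the suffix of $h$ of length $l$.}\end{cases}
\]
We call a string $h\sigma$ with $\sigma\in\Gamma$ \emph{$l$-spurious} if $h\in L$, $X_0h\sigma=\emptyset$ and $E_l(h)\sigma\neq\emptyset$. This requires $|h|>l$.

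\begin{lemma}\label{lem:E}
For all $l\in\mathbb N_0$, $h\in\Gamma^*$ and $\sigma\in\Gamma$,
\begin{enumerate}
\item[(i)] $X_0h\subseteq E_{l+1}(h)\subseteq E_l(h)\subseteq Xv$ for every suffix $v$ of $h$ with $|v|\leq l$,
\item[(ii)] $E_l(h)\sigma\subseteq E_l(h\sigma)$,
\item[(iii)] $h\sigma\in L_l$ iff $h\in L_l$ and $E_l(h)\sigma\neq\emptyset$, and
\item[(iv)] $\Bl=\B$ iff there is no $l$-spurious string.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) hold since $S\mapsto S\sigma$ is monotone. A string $v$ occurs in some signal of $\B$ iff $Xv\neq\emptyset$. Hence \eqref{eq:Bl} says that $\gamma\in\Bl$ iff all prefixes $h\sigma$ of $\gamma$ satisfy $E_l(h)\sigma\neq\emptyset$. If all nonempty prefixes of a finite string $g$ pass this test, then $E_l(g)\neq\emptyset$ by (ii), so $g$ can be prolonged indefinitely. This proves (iii). Both $\Bl$ and, by K\"onig's lemma, $\B$ are determined by their finite prefixes, and $L\subseteq L_l$. Every $l$-spurious string lies in $L_l\setminus L$, and a shortest string in $L_l\setminus L$ is $l$-spurious. This proves (iv).
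\end{proof}

\section{Thresholds for the Memory Span}\label{sec:thr}

The canonical relation $\mathcal R_l$ of \cite{SR14} links each $\zeta\in\Gamma^l$ to the states in $X\zeta$. Applied to a finite state machine, \cite[Thm.~1(vi)]{SR14} states that $\mathcal R_l$ and $\mathcal R_l^{-1}$ are both $l$-initial simulation relations iff
\begin{equation}\label{eq:bis}
\Bl=\B\quad\text{and}\quad\text{for each $\zeta\in\Gamma^l$, all states in $X\zeta$ have the same future.}
\end{equation}
The second condition spells out the requirement that the relation $\mathcal R_{\mathcal X}$ of \cite{SR14} is a simulation relation. We only use the form \eqref{eq:bis}.

For control, let $\Gamma=U\times Y$ consist of inputs and outputs. We say that $P$ has a \emph{free input} if for all $x\in X$ and $u\in U$ some symbol $(u,y)$ labels a transition leaving $x$. A \emph{safety specification with $m$ states} is the set $K\subseteq\Gamma^*$ of strings which can be read by a deterministic automaton with $m$ states, one initial state and a partial transition function. A \emph{supervisor} is a map $f:\Gamma^*\to U$. Its closed loop $H_l(f)$ consists of the strings in $L_l$ in which every prefix $h\cdot(u,y)$ satisfies $u=f(h)$. We call $f$ a \emph{solution at level $l$} if $H_l(f)\subseteq K$.

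With a free input, the closed loop never blocks. Supervisors which enable nonempty sets of inputs solve the same problems, since one input can be selected from each set. A solution at level $l$ is also one at every higher level, because $L_{l+1}\subseteq L_l$.

\begin{definition}
With $\min\emptyset=\infty$, the \textbf{thresholds} of $P$ are
\begin{align*}
\lbis(P)&:=\min\{l\mid\text{\eqref{eq:bis} holds}\},\\
\lbeh(P)&:=\min\{l\mid\Bl=\B\},\\
\lsyn(P,K)&:=\min\{l\mid\text{there is a solution at level }l\},
\end{align*}
where the last one is defined for machines with a free input.
\end{definition}

The first threshold is bounded by counting pairs of states, as is done for local automata \cite{BS98}. We include the argument for comparison.

\begin{lemma}\label{lem:bis}
For $n\geq2$, the largest finite value of $\lbis(P)$ is $\binom n2$.
\end{lemma}

\begin{proof}
If $h\sigma$ is $l$-spurious, then $\sigma$ is enabled in some, but not all, states of $E_l(h)$. So the second condition in \eqref{eq:bis} implies the first. Let $\Pi_i$ be the family of all sets of size one or two contained in some $X\zeta$ with $|\zeta|=i$. Then $\Pi_{i+1}\subseteq\Pi_i$.

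Let $1\leq l=\lbis(P)<\infty$. There are two equally labeled paths of length $l-1$ whose end points have different futures. Let $\pi_i\in\Pi_i$ be the set of their states after $i$ steps. We have $\pi_i\notin\Pi_{i+1}$, as otherwise $\pi_{l-1}\in\Pi_l$. So $\pi_0,\dots,\pi_{l-1}$ are distinct. Let $k$ be minimal such that $\pi_k,\dots,\pi_{l-1}$ all have size two. If $k\geq1$, then $\pi_{k-1}=\{x\}$, and a longest path ending in $x$ has length $k-1$. The $k$ states on such a path are distinct, and no path of length $k$ ends in any of them. Hence they do not occur in $\pi_k,\dots,\pi_{l-1}$. In all cases $k\leq n-2$ and $l\leq k+\binom{n-k}2\leq\binom n2$.

For attainment, list the subsets of size two as $\{x_i,y_i\}$, $1\leq i\leq N=\binom n2$, and let $X_0=X$. For $i<N$, let a symbol $a_i$ label the transitions $x_i\to x_{i+1}$ and $y_i\to y_{i+1}$. For each $(x,y)\in X^2$, add a symbol that labels only $x\to y$. Distinct states then have different futures. A nonempty $\zeta$ satisfies $|X\zeta|\geq2$ iff it has the form $a_ia_{i+1}\cdots a_j$. Thus $\lbis(P)=N$.
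\end{proof}

\section{Behavioral Equivalence}\label{sec:beh}

Cut a spurious string into two parts. The states reached by the first part are disjoint from the states which can generate the second part. We record these two sets together with one state from each.

\begin{definition}
A \textbf{marked pair} on $X$ is a tuple $c=(A,p,C,q)$ with disjoint sets $A,C\subseteq X$, $p\in A$ and $q\in C$. For $c'=(A',p',C',q')$ we write
\[
c\to c'\quad\text{iff}\quad A\cap C'=\emptyset\ \wedge\ p'\in A\ \wedge\ q\in C'.
\]
In particular, $c\to c$. A sequence of marked pairs $c_i=(A_i,p_i,C_i,q_i)$, $1\leq i\leq N$, is \textbf{triangular} if $c_i\to c_j$ implies $i\leq j$.
\end{definition}

The lengths of triangular sequences are exactly the possible positive finite values of $\lbeh$.

\begin{lemma}\label{lem:red}
Let $N\geq1$.
\begin{enumerate}
\item[(i)] If $\lbeh(P)=N$, there is a triangular sequence of length $N$ on $X$.
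\item[(ii)] If there is a triangular sequence of length $N$ on $X$, then some strongly connected machine $P$ with state space $X$ and $X_0=X$ has $\lbeh(P)=N$.
\end{enumerate}
\end{lemma}

\begin{proof}See Appendix.\end{proof}

We bound this length by the rank of a triangular matrix, a method familiar from skew set-pair inequalities \cite{Fr82}. What makes the bound sharp here is an antisymmetric weight, which removes the entries where two marks coincide.

\begin{lemma}\label{lem:tri}
For $n\geq2$, the longest triangular sequence on $n$ states has length $2^{n+1}-2n-2$.
\end{lemma}

\begin{proof}
Let $X=\{1,\dots,n\}$, and let $\mathcal F$ be the family of its $2^n-n-1$ subsets of size at least two.

\step{1) Upper bound:} Given a triangular sequence of length $N$, define a real $N\times N$ matrix by
\[
G_{ij}=(p_j-q_i)\sum_{F\in\mathcal F}(-1)^{|F|}\,\big[q_i\in F\subseteq A_i\cup\{q_i\}\big]\,\big[p_j\in F\subseteq C_j\cup\{p_j\}\big],
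\]
where $[\cdot]\in\{0,1\}$ is the truth value. Each $F$ contributes a matrix with entries of the form $(p_j-q_i)\varphi(i)\psi(j)$, which has rank at most two. So $\operatorname{rank}G\leq2|\mathcal F|$.

We claim that $G_{ij}\neq0$ iff $c_i\to c_j$. If $p_j=q_i$, both statements are false, as $q_i\notin A_i$. Otherwise the sum runs over all $F$ with
\[
\{p_j,q_i\}\subseteq F\subseteq I:=(A_i\cup\{q_i\})\cap(C_j\cup\{p_j\}).
\]
It equals $1$ if $I=\{p_j,q_i\}$, and $0$ otherwise. Since $q_i\notin A_i$ and $p_j\notin C_j$, the equality $I=\{p_j,q_i\}$ is equivalent to $c_i\to c_j$. Hence $G$ is upper triangular with a nonzero diagonal, and $N\leq2|\mathcal F|$.

\step{2) Construction:} Each $F\in\mathcal F$ yields two marked pairs. The \emph{ascending} one has $(p,q)=(\min F,\max F)$ and the \emph{descending} one has $(p,q)=(\max F,\min F)$. In both cases,
\[
A=F\setminus\{q\},\qquad C=\{\min F,\min F+1,\dots,\max F\}\setminus A.
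\]
These $2|\mathcal F|$ marked pairs are distinct. Suppose that $c\to c'$ for two of them, with $c$ ascending. From $p'\in A$ we get $p\leq p'<q$. As $q\in C'$ lies between $p'$ and $q'$, the pair $c'$ is ascending and $q\leq q'$. If $(p,q)=(p',q')$, then $A\cap C'=\emptyset$ gives $A\subseteq A'$. So either $c=c'$, or $(p+q,|A|)$ is lexicographically smaller than $(p'+q',|A'|)$. Sorting the ascending pairs by this key gives a triangular sequence. The reflection $x\mapsto n+1-x$ gives one for the descending pairs, and shows that $\to$ never links pairs of different kinds. The concatenation of both sequences is therefore triangular.
\end{proof}

\begin{example}
For $n=3$, the sequence consists of
\[
(\{1\},1,\{2\},2),\quad(\{1\},1,\{2,3\},3),\quad(\{1,2\},1,\{3\},3),\quad(\{2\},2,\{3\},3)
\]
and their four reflections. Lemma~\ref{lem:red} turns it into a machine with three states that is asynchronously $8$-complete but not $7$-complete. Its threshold exceeds the number of nonempty sets of states.
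\end{example}

\section{Supervisor Synthesis}\label{sec:syn}

Synthesis may succeed although no approximation is exact, so Section~\ref{sec:beh} does not bound $\lsyn$. Define
\begin{equation}\label{eq:s}
s(n):=\sum_{k=1}^{\lfloor n/2\rfloor}\binom nk\big(2^{n-k+1}-2^{k+1}+1\big)=2\cdot3^n-O\big(2^{3n/2}\big).
\end{equation}
The estimate follows from $\sum_{k=0}^n\binom nk2^{n-k}=3^n$.

A supervisor for the abstraction must keep the plant safe, and it must also regain information about the state before the abstraction forgets it. We show that two nested state estimates $S\subseteq T$ suffice for this. The older estimate $S$ is used for safety until the younger estimate $T$ is precise enough to replace it. This combines the knowledge sets of Reif \cite{Re84} with a reset in the style of the breakpoint construction \cite{MH84}.

\begin{lemma}\label{lem:up}
Let $P$ have a free input and let $K$ be a safety specification with $m$ states. If $\lsyn(P,K)<\infty$, then $\lsyn(P,K)\leq m\,s(n)$.
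\end{lemma}

\begin{proof}See Appendix.\end{proof}

Conversely, a plant can force every supervisor to spend as much time as this construction allows.

\begin{lemma}\label{lem:low}
For all $n\geq3$ and $m\geq1$ there are a machine $P$ with $n$ states, a free input and two outputs, and a safety specification $K$ with $m$ states, such that $\lsyn(P,K)=m\,s(n)$.
\end{lemma}

\begin{proof}See Appendix.\end{proof}

\section{Relating the Memory Span and the Size of the Original System}\label{sec:main}

The machines in Lemmas~\ref{lem:red} and~\ref{lem:low} use a separate symbol for each step of a long string. The exponential growth does not depend on this. The next construction stores a counter in the state estimates and uses nondeterminism to detect counting errors, a device that goes back to Meyer and Stockmeyer \cite{MS72}. A state stores one binary digit in a single estimate, and one ternary digit in a nested pair of estimates.

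\begin{lemma}\label{lem:fix}
For every integer $r\geq2$ there are machines $P_2$ and $P_3$ with at most $r^2+2r+5$ states such that
\begin{enumerate}
\item[(i)] $P_2$ has $14$ symbols and $2^{r^2}\leq\lbeh(P_2)<\infty$, and
\item[(ii)] $P_3$ has a free input, $28$ inputs and two outputs, and $3^{r^2}\leq\lsyn(P_3,K)<\infty$ for the one-state specification $K$ that forbids one of the outputs.
\end{enumerate}
\end{lemma}

\begin{proof}See Appendix.\end{proof}

We can now state the main result.

\begin{theorem}\label{thm}
Let $n\geq3$ and $m\geq1$. Over all machines with $n$ states and arbitrary finite signal spaces,
\begin{enumerate}
\item[\bf(i)] the largest finite value of $\lbis$ is $n(n-1)/2$,
\item[\bf(ii)] the largest finite value of $\lbeh$ is $2^{n+1}-2n-2$, and
\item[\bf(iii)] for free inputs and safety specifications with $m$ states, the largest finite value of $\lsyn$ is $m\,s(n)$, with $s(n)$ as in \eqref{eq:s}.
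\end{enumerate}
Furthermore,
\begin{enumerate}
\item[\bf(iv)] there are fixed signal spaces over which, as $n\to\infty$, machines with at most $n$ states attain finite values $\lbeh\geq2^{n-O(\sqrt n)}$ and, with $m=1$, $\lsyn\geq3^{n-O(\sqrt n)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i)} is Lemma~\ref{lem:bis}. \textbf{(ii)} Combine Lemmas~\ref{lem:red} and~\ref{lem:tri}. \textbf{(iii)} Combine Lemmas~\ref{lem:up} and~\ref{lem:low}. \textbf{(iv)} Apply Lemma~\ref{lem:fix} with the largest $r$ such that $r^2+2r+5\leq n$.
\end{proof}

\begin{example}
For $m=1$, the first worst-case values are
\[
\begin{array}{c|rrrr}
n&3&4&5&6\\\hline
\lbis&3&6&10&15\\
\lbeh&8&22&52&114\\
\lsyn&15&58&235&761
\end{array}
\]
For a single plant whose control problem is solvable, $\lsyn\leq\lbeh\leq\lbis$. The worst cases are ordered the other way, because a weaker goal can be reached late when the stronger ones are never reached. In particular, if $\lbeh(P)>n(n-1)/2$, then \eqref{eq:bis} fails for every $l$.
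\end{example}

\begin{remark}
The upper bound in (ii) also holds for an asynchronous state space $\phi$-dynamical system in the sense of \cite{SR14}, possibly in continuous time, if $\Gamma$ is finite and its external reachable state space $X_E$ has $n$ elements. Define $P$ on $X_E$, with the states at external time $0$ as initial states. Let $(\xi,\sigma,\xi')\in\delta$ if some trajectory visits $\xi$ and $\xi'$ at external times $k$ and $k+1$ and has $\gamma(k)=\sigma$. The external behavior $\B_E$ is contained in $\B$. By repeated use of the concatenation property in \cite[Def.~2]{SR14}, every string in $L$ is a prefix of a signal in $\B_E$. So $\B_E$ and $\B$ have the same approximations, and $\B_E=\Bl$ implies $\B=\Bl$. The upper bound in (iii) carries over as well if $P$ has a free input.
\end{remark}

\begin{remark}
For $X_0=X$, there is no $l$-spurious string iff $L$ is defined by forbidden factors of length at most $l+1$. Hence a shift of finite type presented by a labeled graph with $n\geq2$ vertices is $(2^{n+1}-2n-2)$-step. By Lemma~\ref{lem:red}(ii), this is sharp even for strongly connected graphs.
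\end{remark}

\section{Conclusion}

For finite state plants, we have determined the last value of $l$ at which refinement can first yield a canonical bisimulation, behavioral equivalence, or a safety supervisor. A goal that has not been reached at this value is never reached, and no smaller stopping value depending only on $n$ and $m$ is correct. For the fixed signal spaces of Lemma~\ref{lem:fix} the exponential bases are still $2$ and $3$, but the exact values remain open.

\appendix
\section*{Appendix}

\noindent\textit{Proof of Lemma~\ref{lem:red} (i):}

\step{1) Construct the sequence:}
By Lemma~\ref{lem:E}(iv) there is an $(N-1)$-spurious string $gv_1\cdots v_{N-1}\sigma$ with $v_i\in\Gamma$ and $g\neq\lambda$. For $1\leq i\leq N$ let
\[
A_i=X_0gv_1\cdots v_{i-1},\qquad C_i=\{x\mid\{x\}v_i\cdots v_{N-1}\sigma\neq\emptyset\}.
\]
These sets are disjoint, since the spurious string is not in $L$. Let $p_1,\dots,p_N$ be the last $N$ states of a path from $X_0$ labeled by $gv_1\cdots v_{N-1}$. Let $q_1,\dots,q_N$ be the first $N$ states of a path labeled by $v_1\cdots v_{N-1}\sigma$. Both paths exist by spuriousness, and each $c_i=(A_i,p_i,C_i,q_i)$ is a marked pair.

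\step{2) Show that it is triangular:}
Suppose $c_i\to c_j$ with $j<i$. The string $v'=v_1\cdots v_{i-1}v_j\cdots v_{N-1}$ has length at least $N$, and
\begin{itemize}
\item $p_j\in A_i$ gives $gv'\in L$,
\item $A_i\cap C_j=\emptyset$ gives $X_0gv'\sigma=\emptyset$, and
\item $q_i\in C_j$ gives $Xv'\sigma\neq\emptyset$.
\end{itemize}
As $|gv'|>N$ and $|v'|\geq N$, we have $E_N(gv')\supseteq Xv'$. So $gv'\sigma$ is $N$-spurious, contradicting $\lbeh(P)=N$.\hfill$\blacksquare$

\bigskip
\noindent\textit{Proof of Lemma~\ref{lem:red} (ii):}

\step{1) Construct $P$:}
Let $A_i^+=A_i\cup\{q_i\}$, $X_0=X$ and $\Gamma=\{a_0,\dots,a_N,b\}$. The symbols $a_0$, $a_N$ and $b$ label the transitions in $X\times A_1$, $C_N\times X$ and $X\times X$, respectively. So $P$ is strongly connected. For $1\leq i<N$, the symbol $a_i$ labels $(\{p_i\}\times A_{i+1})\cup(C_i\times A_{i+1}^+)$. Thus
\begin{equation}\label{eq:ai}
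Sa_i=\begin{cases}A_{i+1}^+,&S\cap C_i\neq\emptyset,\\ A_{i+1},&S\cap C_i=\emptyset\text{ and }p_i\in S,\\ \emptyset,&\text{otherwise.}\end{cases}
\end{equation}

\step{2) Show $\lbeh(P)\geq N$:}
We have $Xa_0\cdots a_{N-1}=A_N$, $A_Na_N=\emptyset$ and $q_N\in Xa_1\cdots a_{N-1}$. So $a_0\cdots a_N$ is $l$-spurious for $l=N-1$, and by Lemma~\ref{lem:E}(i) for all smaller $l$.

\step{3) Show $\lbeh(P)\leq N$:}
Suppose that $gv\sigma$ is $N$-spurious, with $|v|=N$.
\begin{itemize}
\item For every prefix $v'$ of $v$ we have $\emptyset\neq Xgv'\subsetneq Xv'$, since equality would give $Xgv\sigma=Xv\sigma$.
\item Each of $a_0$, $a_N$ and $b$ has only one nonempty image, so none of them occurs in $v$.
\item After an occurrence of $a_{i-1}$ in $v$, the two sets are $A_i$ and $A_i^+$ by \eqref{eq:ai}. If the next symbol of $v$ is $a_j$, then $A_ia_j=A_{j+1}$ and $A_i^+a_j=A_{j+1}^+$. By \eqref{eq:ai} this means $c_i\to c_j$, so $j\geq i$.
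\end{itemize}
Hence the $N$ symbols of $v$ have strictly increasing indices in $\{1,\dots,N-1\}$, which is impossible.\hfill$\blacksquare$

\bigskip
\noindent\textit{Proof of Lemma~\ref{lem:up}:}

\smallskip\noindent
Let $f$ be a solution at level $l_0$ and $H=H_{l_0}(f)\subseteq K$. Write $z(h)$ for the state of the specification after $h\in K$, and $z\sigma$ for the successor of a state $z$. Let
\[
\W_z=\{S\neq\emptyset\mid\exists h\in H\,.\ z(h)=z\ \wedge\ S\subseteq E_{l_0}(h)\}.
\]
This family is closed under taking nonempty subsets, and $X_0\in\W_{z(\lambda)}$.

A \emph{configuration} is a triple $(z,S,T)$ with $S\in\W_z$ and $S\subseteq T\subseteq X$. An input $u$ is \emph{admissible} for it if, for every $\sigma=(u,y)$ with $S\sigma\neq\emptyset$, the state $z\sigma$ is defined and $S\sigma\in\W_{z\sigma}$. The configurations $(z\sigma,S\sigma,T\sigma)$ for these $\sigma$ are its \emph{successors} under $u$. Let $R_0$ consist of the configurations with $T\in\W_z$. Obtain $R_{k+1}$ from $R_k$ by adding every configuration that has an admissible input with all successors in $R_k$. The \emph{rank} of a configuration is the least $k$ for which it lies in $R_k$.

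\step{1) Show that every configuration has an admissible input and finite rank:}
Pick $h\in H$ with $z(h)=z$ and $S\subseteq E_{l_0}(h)$. If $\sigma=(f(h),y)$ and $S\sigma\neq\emptyset$, then Lemma~\ref{lem:E} gives $h\sigma\in H$ and $S\sigma\subseteq E_{l_0}(h\sigma)$. So $f(h)$ is admissible, and the argument can be repeated from $h\sigma$. After any string $v$ of length $l_0+1$ obtained in this way, $\emptyset\neq Tv\subseteq E_{l_0}(hv)$, so $Tv\in\W_{z(hv)}$. Hence the rank is at most $l_0+1$.

\step{2) Count the configurations of positive rank:}
Let $M$ be their number with $T=X$, and $D$ their number with $T\neq X$. A state $z$ with $X\in\W_z$ contributes nothing. Any other $z$ contributes $|\W_z|$ to $M$. Its contribution to $D$ is the number of pairs $S\subseteq T\neq X$ with $S\in\W_z$, minus the number of pairs $\emptyset\neq S\subseteq T$ with $T\in\W_z$. This difference is
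\begin{equation}\label{eq:count}
\sum_{S\in\W_z}\big(2^{n-|S|}-1\big)-\sum_{T\in\W_z}\big(2^{|T|}-1\big)=\sum_{S\in\W_z}\big(2^{n-|S|}-2^{|S|}\big).
\end{equation}
So $z$ contributes $\sum_{S\in\W_z}(2^{n-|S|+1}-2^{|S|+1}+1)$ to $2D+M$. A summand is positive if $|S|\leq n/2$ and negative otherwise. Therefore
\[
l:=2D+M\leq m\,s(n).
\]

\step{3) Construct a supervisor $f'$:}
It stores a configuration and moves to the successor given by each observed symbol. It works in phases. Each phase begins in a configuration $(z,S,X)$, the first one in $(z(\lambda),X_0,X)$.
\begin{itemize}
\item If $X\in\W_z$, the phase is \emph{short}. The supervisor replaces $S$ by $X$ and applies one admissible input. The successor has $S=T$ and thus rank zero.
\item Otherwise the phase is \emph{regular}. The supervisor applies admissible inputs that decrease the rank, until the rank is zero.
\end{itemize}
If a phase ends in $(z,S,T)$, then $T\in\W_z$, and the next phase begins in $(z,T,X)$. Should a symbol with $S\sigma=\emptyset$ be observed, $f'$ continues arbitrarily.

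\step{4) Show that $f'$ is a solution at level $l$:}
We prove by induction on $h\in H_l(f')$ that the set $S$ used to choose $f'(h)$ contains $E_l(h)$. By Lemma~\ref{lem:E}(iii), the next symbol $\sigma$ then satisfies $S\sigma\neq\emptyset$, so the procedure continues and $h\sigma\in K$.
\begin{itemize}
\item In a short phase, $S=X$.
\item In a regular phase, the configurations in which inputs are chosen have positive, strictly decreasing ranks. They are thus distinct, so at most $D+M-1$ symbols of the current phase precede the current choice. If this is the first phase, then $|h|\leq l$ and $S=X_0h=E_l(h)$.
\item In a later regular phase, consider the last choice of the previous phase at which $T=X$. Let $v$ be the suffix of $h$ generated from that choice onwards. Then $S=Xv$. At most $D+1$ symbols of $v$ belong to the previous phase, so $|v|\leq2D+M=l$. Lemma~\ref{lem:E}(i) gives $E_l(h)\subseteq S$.\hfill$\blacksquare$
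\end{itemize}

\bigskip
\noindent\textit{Proof of Lemma~\ref{lem:low}:}

\step{1) Order the pairs of estimates:}
Let $\W=\{S\subseteq X\mid1\leq|S|\leq n/2\}$. List it as $W_1,\dots,W_M$ by nonincreasing size and set $\rho(W_i)=i$. Then $S\subseteq S'$ implies $\rho(S')\leq\rho(S)$.

Let $(S_i,T_i)=(W_i,X)$ for $i\leq M$. Continue this list with all pairs $(S,T)$ such that $S\in\W$, $S\subseteq T$ and $n/2<|T|<n$. Sort these by increasing $\rho(S)$ and, for equal $S$, by nonincreasing $|T|$. Let $D$ be their number, $N=M+D$, and $S_{N+1}=T_{N+1}=W_1$. The count \eqref{eq:count} gives $2D+M=s(n)$.

Since $n-1>n/2$, every $S\in\W$ occurs in the second part of the list. In particular, $D\geq1$. For $1\leq i,j\leq N$, the order therefore satisfies
\begin{gather}
S_i\subseteq S_j\ \wedge\ T_i\subseteq T_j\ \Rightarrow\ j\leq i,\label{eq:P1}\\
\rho(S_{j+1})\leq\rho(S_j)+1.\label{eq:P2}
\end{gather}

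\step{2) Construct $P$ and $K$:}
Let $U=\{0,\dots,N\}$, $Y=\{\ok,\bad\}$ and $X_0=S_1$. The symbol $(0,\ok)$ labels a self-loop at every state, and $(0,\bad)$ labels nothing. Inputs $j\geq1$ are called \emph{working inputs}. For these, $(j,\bad)$ labels a self-loop at every state outside $S_j$, and $(j,\ok)$ labels
\[
(S_j\times S_{j+1})\cup\big((T_j\setminus S_j)\times T_{j+1}\big)\cup\big((X\setminus T_j)\times X\big).
\]
For $Q\neq\emptyset$ this gives
\begin{equation}\label{eq:img}
Q(j,\ok)=\begin{cases}S_{j+1},&Q\subseteq S_j,\\ T_{j+1},&Q\subseteq T_j\text{ and }Q\not\subseteq S_j,\\ X,&Q\not\subseteq T_j.\end{cases}
\end{equation}
The input is free, since $\ok$ is always possible. All states are reachable, since the sets $S_j$ cover $X$. The specification $K$ counts modulo $m$. It allows only $(j,\ok)$ with $j\geq1$ at the times $0,m,2m,\dots$, and only $(0,\ok)$ at all other times.

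\step{3) Show $\lsyn(P,K)\leq m\,s(n)$:}
Apply the working inputs $1,\dots,N$ cyclically at the prescribed times, and $0$ otherwise. Let $l=2mN$. Suppose that all outputs in $h$ are $\ok$ and that the next input is $j\geq1$. If $|h|\leq l$, then $E_l(h)=S_j$. Otherwise, the last $l$ symbols contain the consecutive working inputs $M,\dots,N$. By \eqref{eq:img}, these map every subset of $T_M=X$ into $T_{N+1}=S_1$, so again $E_l(h)\subseteq S_j$. Thus $\bad$ never occurs, $\lsyn(P,K)$ is finite, and Lemma~\ref{lem:up} applies.

\step{4) Derive constraints on an arbitrary solution:}
Consider a solution at any level $l$, and let $l'=\lfloor l/m\rfloor$. Its closed loop contains all prefixes of a signal whose outputs are all $\ok$. Let $j_0,j_1,\dots$ be the working inputs of this signal and $h_k$ its prefix of length $km$. As $\bad$ must be impossible,
\[
\emptyset\neq X_0h_k\subseteq E_l(h_k)\subseteq S_{j_k}.
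\]
By \eqref{eq:img}, $X_0h_{k+1}=S_{j_k+1}$. Moreover, for $k>l'$ the set $E_l(h_k)$ is the image of $X$ under $j_{k-l'},\dots,j_{k-1}$, where all images refer to the output $\ok$. Hence
\begin{itemize}
\item[(a)] $S_{j_k+1}\subseteq S_{j_{k+1}}$ for all $k$, and
\item[(b)] any $l'$ consecutive working inputs starting at an index $\geq1$ map $X$ to a member of $\W$.
\end{itemize}

\step{5) Show that every segment as in (b) contains a sweep:}
A \emph{sweep} is an index interval $[c,e]$ with $j_c=M$, $j_e=N$, $e-c\geq D$ and $j_k\neq M$ for $c<k\leq e$.

Follow the images of $X$ along the segment. Let $e$ be the first index after which the image lies in $\W$, and let $c_0\leq e$ be the last index before which the image is $X$. The images after the indices $c_0,\dots,e$ differ from $X$.
\begin{itemize}
\item By \eqref{eq:img}, the only working input that changes $X$ is $M$. So $j_{c_0}=M$, the next image is $T_{M+1}\notin\W$, and $c_0<e$.
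\item Let $c_0<k\leq e$, and suppose that the image before index $k$ is $T_{j_{k-1}+1}$. It is not in $\W$, so $j_{k-1}<N$, and it is not contained in $S_{j_k}$. The next image is not $X$. Hence $T_{j_{k-1}+1}\subseteq T_{j_k}$, and the next image is $T_{j_k+1}$. Together with (a) and \eqref{eq:P1}, this gives $j_k\leq j_{k-1}+1$.
\item By induction, the image after index $e$ is $T_{j_e+1}$. It lies in $\W$, so $j_e=N$.
\end{itemize}
Let $c$ be the last index in $[c_0,e]$ with $j_c=M$. From $c$ to $e$ the inputs rise from $M$ to $N$ by at most one per step. So $e-c\geq D$, and $[c,e]$ is a sweep.

\step{6) Show $l\geq m\,s(n)$:}
Take a sweep $[c,e]$. By step~5, the interval $[c+1,c+l']$ contains another sweep $[c',e']$. We have $c'>e$, since $M$ does not occur at the indices $c+1,\dots,e$.

From $j_e=N$ and (a) we get $\rho(S_{j_{e+1}})=1$. By (a) and \eqref{eq:P2},
\[
\rho(S_{j_{k+1}})\leq\rho(S_{j_k+1})\leq\rho(S_{j_k})+1\quad\text{for all }k.
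\]
As $\rho(S_{j_{c'}})=M$, it follows that $c'-e\geq M$. Therefore
\[
l'\geq(e-c)+(c'-e)+(e'-c')\geq2D+M=s(n),
\]
and $l\geq m\,s(n)$.\hfill$\blacksquare$

\bigskip
\noindent\textit{Proof of Lemma~\ref{lem:fix}:}

\smallskip\noindent
Let $d=r^2$. We use $(\beta,\varepsilon)=(2,+1)$ for $P_2$ and $(\beta,\varepsilon)=(3,-1)$ for $P_3$. The \emph{working symbols} are the triples $(\alpha,\alpha',\kappa)\in\Lambda=\{0,\dots,\beta-1\}^2\times\{0,1,2\}$. A \emph{block} is a string in $\Lambda^d$ with two properties. Its third components spell $(0^{r-1}1)^{r-1}0^{r-1}2$. Its first and second components, read in base $\beta$ with the least significant digit first, are numbers $V$ and $V'=V+\varepsilon$.

\step{1) Construct three monitors:}
These are partial deterministic automata over $\Lambda$.
\begin{itemize}
\item The first has states $0,\dots,r-1$ and starts in $0$. It moves from $i<r-1$ to $i+1$ if $\kappa=0$, and from $r-1$ to $0$ if $\kappa\neq0$.
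\item The second has states $0,\dots,r-1$ and starts in $0$. It keeps its state if $\kappa=0$, moves from $i<r-1$ to $i+1$ if $\kappa=1$, and moves from $r-1$ to $0$ if $\kappa=2$.
\item The third stores a carry $g\in\{0,1\}$, initially $1$. It requires $\alpha+\varepsilon g=\alpha'+\varepsilon\beta g'$ for some $g'\in\{0,1\}$. If $\kappa\neq2$, it moves to $g'$. If $\kappa=2$, it also requires $g'=0$ and moves to $1$.
\end{itemize}
The first two monitors check the third components, and the last one checks the arithmetic. So a string readable by all three consists of blocks followed by fewer than $d$ symbols. A string is readable and leads all three back to their initial states iff it is a concatenation of blocks.

\step{2) Construct the common part of $P_2$ and $P_3$:}
The states are the $2r+2$ monitor states, cells $x_1,\dots,x_d$, and two states $o$ and $\top$. The symbol $(\alpha,\alpha',\kappa)$ labels the transitions
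\begin{itemize}
\item from every state to $o$, and from $\top$ to $\top$,
\item from each monitor state to its successor, or to $\top$ if it has none,
\item from $o$ to $x_d$ if $\alpha'=\beta-1$, and
\item from $x_i$ to $x_{i-1}$ for $i\geq2$, and from $x_1$ to $\top$ if $\alpha=0$.
\end{itemize}
Let $J$ consist of $o$ and the three initial monitor states. The cells form a delay line: a path that enters $x_d$ with one symbol is in $x_1$ when the symbol $d$ positions later is read.

\step{3) Show (i):}
Let $X_0=X$. Add a symbol $\mathsf s$ labeling $X\times J$ and a symbol $\mathsf e$ labeling only $\top\to\top$. This gives $14$ symbols.

The set $X_0h$ loses $\top$ only through $\mathsf s$, and becomes empty exactly when $\mathsf e$ is applied in the absence of $\top$. So $L$ consists of the strings with no factor $\mathsf s\,v\,\mathsf e$ such that $v\in\Lambda^*$ and $\top\notin Jv$.

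Such a string $v$ is readable by the monitors. Because of the delay line, each $\alpha'=1$ in $v$ forces $\alpha=1$ in the symbol $d$ positions later, if there is one. Consecutive blocks thus satisfy $V_{i+1}\geq V_i'=V_i+1$. So $v$ has at most $2^d-1$ blocks, and $|v|<d\,2^d$. Hence there are only finitely many forbidden factors, and $\lbeh(P_2)<\infty$.

Let $v^*$ consist of the blocks with $V=0,1,\dots,2^d-2$. Then $\top\notin Jv^*$, while $\top\in Xv^*$. So $\mathsf s\,v^*\mathsf e$ is $|v^*|$-spurious, and $\lbeh(P_2)>d(2^d-1)\geq2^d$.

\step{4) Construct $P_3$:}
Let $U=\Lambda\cup\{\mathsf s\}$ and $Y=\{\ok,\bad\}$, and let $K$ forbid $\bad$. The transitions of step~2 carry the output $\ok$. Add a state $t$, and let
\[
X_0=J_1:=J\cup\{x_1,\dots,x_d\},\qquad J_2:=J_1\cup\{t\}.
\]
\begin{itemize}
\item With output $\ok$, a working symbol leads from $t$ to $t$ and $o$, and also to $x_d$ if $\alpha'\geq1$.
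\item With output $\ok$, the input $\mathsf s$ leads from each state in $J\cup\{t\}$ to all of $J_1$, and from each other state to all of $J_2$.
\item With output $\bad$, there is a self-loop at $t$ for every input, and at $x_1$ for every working symbol with $\alpha\leq1$.
\end{itemize}
The input is free and all states are reachable. Below, a string of inputs stands for the corresponding string with all outputs $\ok$.

In a string of working symbols with positions $0,1,\dots$, let the \emph{stored digit} at position $k$ be $2$ if $k<d$, and $\alpha'_{k-d}$ otherwise. Starting from $J_1$, the image before position $k$ contains $x_1$ iff the stored digit is $2$. Starting from $J_2$, it contains $x_1$ iff the stored digit is at least $1$.

\step{5) Show $\lsyn(P_3,K)<\infty$:}
Let $v^*$ now consist of the blocks with $V=3^d-1,\dots,2,1$. Each $\alpha$ in $v^*$ equals the stored digit, and the last block has $V'=0$. So $J_1v^*=J$, $J_2v^*=J\cup\{t\}$ and $X\mathsf s\,v^*\mathsf s=J_1$. Apply $v^*\mathsf s$ periodically and let $l=2|v^*|+2$. Any $l$ consecutive inputs contain $\mathsf s\,v^*\mathsf s$, so $E_l(h)=X_0h$ as long as all outputs are $\ok$. This set never contains $t$, and it contains $x_1$ only if the next input is a working symbol with $\alpha=2$. Hence $\bad$ never occurs.

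\step{6) Show $\lsyn(P_3,K)\geq3^d$:}
Take a solution at level $l$ and its closed-loop signal with all outputs $\ok$. Let $w$ be a segment of length $l$ starting at a positive time. As $\bad$ is impossible after $w$, we have $t\notin Xw$.
\begin{itemize}
\item Working symbols preserve $t$ and $\top$. So $w$ contains $\mathsf s$, and the image of $X$ is $J_2$ after the first $\mathsf s$ and $J_1$ after the last one. It is $J_1$ or $J_2$ after every $\mathsf s$. Hence $w$ has a factor $\mathsf s\,v\,\mathsf s$ with $v\in\Lambda^*$ and $J_2v\subseteq J\cup\{t\}$.
\item Since $J_2v$ contains neither $\top$ nor a non-initial monitor state, $v$ is a concatenation of blocks, and $\alpha\geq1$ wherever the stored digit is at least $1$. Since $J_2v$ contains no cell, $v$ is nonempty and its last block has $V'=0$.
\item If $h$ is the whole past at the beginning of $v$, then $X_0h\supseteq J_1$. As $\bad$ is impossible throughout $v$, we have $\alpha=2$ wherever the stored digit is $2$.
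\end{itemize}
So every $\alpha$ in $v$ is at least the stored digit. The blocks of $v$ therefore satisfy $V_1=3^d-1$ and $V_{i+1}\geq V_i'=V_i-1$. Reaching $V'=0$ takes at least $3^d-1$ blocks, and $l\geq d(3^d-1)\geq3^d$.\hfill$\blacksquare$

\end{document}
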